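# An eigenvalue criterion for the global solvability of second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the matrices $M\in\mathbb R^{n\times n}$ for which the linear complementarity problem over a single second-order cone has a nonempty and bounded solution set for every vector $\mathbf q$. Let $J=\mathrm{diag}\{1,-I_{n-1}\}$. Boundedness holds exactly when each nonnegative eigenvalue of $JM$ either has only spacelike eigenvectors, or is positive and has only timelike ones. Under this condition, we prove that the problem is solvable for all $\mathbf q$ if and only if some maximal run of consecutive timelike eigenvalues has odd total multiplicity. More precisely, the number of odd runs is the least number of solutions as $\mathbf q$ ranges outside finitely many explicit proper subspaces. For rational $M$ the criterion can be checked in polynomial time. It extends the bisection method of Zhang and Yang from uniquely solvable problems to this whole class, and it detects globally solvable problems of topological degree zero.

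*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 15A18, 65K05.

*Key words and phrases.* Second-order cone, linear complementarity problem, Q-property, bisection iteration.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $\mathbf x\ge\mathbf 0$ such that $M\mathbf x+\mathbf q\ge\mathbf 0$ and $\mathbf x^\top(M\mathbf x+\mathbf q)=0$. For $n\geq 2$, replacing the orthant by the second-order cone
$$\mathcal K=\mathcal K^n:=\{(x_1,\mathbf x_2)\in\mathbb R\times\mathbb R^{n-1}:\|\mathbf x_2\|\le x_1\}$$
gives the SOCLCP
$$\mathbf x\in\mathcal K,\qquad M\mathbf x+\mathbf q\in\mathcal K,\qquad \mathbf x^\top(M\mathbf x+\mathbf q)=0.\tag{1.1}$$
We denote its solution set by $SOL(M,\mathbf q)$.

Two basic questions are when a solution exists for every $\mathbf q$ (the *Q-property*), and when it is also unique (the *GUS property*). Existence is usually studied together with the *$R_0$-property*, $SOL(M,\mathbf 0)=\{\mathbf 0\}$, which is equivalent to the boundedness of all solution sets.

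Uniqueness is well understood in both settings. On the orthant it is equivalent to the positivity of the principal minors [10]. For (1.1), Yang and Yuan [11] characterized it by an eigenvector condition and two quadratic inequalities. Their conditions imply that $JM$ has exactly one nonnegative eigenvalue, with an eigenvector inside $\mathcal K$. Zhang and Yang [12] used this structure to solve GUS problems by a bisection costing $2n^2$ flops per step.

Existence is less well understood. On the orthant, Kelly and Watson [8] showed that in dimension four the Q-property of a nondegenerate matrix can be destroyed by an arbitrarily small perturbation. For (1.1), sufficient conditions come from Karamardian's theorem [7], degree theory [4], and the P-property of Gowda, Sznajder and Tao [6]. Equivalences are known within special families, such as algebra automorphisms [5] and the classes studied by López, López and Ramírez [9]. We know of no earlier necessary and sufficient linear-algebraic condition for a general $R_0$ matrix.

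This paper gives such a condition. List the nonnegative eigenvalues of $JM$ in increasing order, with multiplicity. Write T for an eigenvalue with an eigenvector inside $\mathcal K$, and S for the others. *An $R_0$ matrix has the Q-property exactly when the resulting word contains a maximal block of T's of odd length.* Thus the words T, TST and TSST give the Q-property, while SS, TT and STTS do not. Nothing else about the eigenvectors matters, and neither do the negative and nonreal eigenvalues.

Sufficiency follows by extending the sign test of [12] to several eigenvalues. Necessity is the main difficulty, because it requires a rational curve that lies inside the cone on prescribed intervals and avoids it elsewhere. We obtain this curve by continuation. The key step is an identity for the Lorentz form, which shows that the points where such a curve touches the boundary of the cone can be moved independently.

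Section 2 fixes notation and states the main theorem. Section 3 proves sufficiency by a bisection method. Section 4 constructs the curves, and Section 5 completes the proof. Section 6 treats recognition and gives an example. Section 7 concludes.

## 2. Notation and preliminary results

We write $int$ and $bd$ for interior and boundary, $\mathcal R(\cdot)$ for range, and $t-B$ for $tI-B$. A root space is a generalized eigenspace. Put
$$[\mathbf x,\mathbf y]:=\mathbf x^\top J\mathbf y .$$
A nonzero vector $\mathbf x$ is *timelike*, *null* or *spacelike* according as $[\mathbf x,\mathbf x]$ is positive, zero or negative. The timelike vectors form $\pm int(\mathcal K)$. The following facts are elementary.

**Lemma 2.1.**

1. *$[\mathbf x,\mathbf y]\ge0$ for all $\mathbf x,\mathbf y\in\mathcal K$.*
2. *If $\mathbf x$ is timelike, $\mathbf y\ne\mathbf 0$ and $[\mathbf x,\mathbf y]=0$, then $\mathbf y$ is spacelike.*
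3. *If $\mathbf u\in bd(\mathcal K)$ and $[\mathbf u,\mathbf w]\ne0$, then the line $\mathbf u+\mathbb R\mathbf w$ meets $int(\mathcal K)$.*
4. *A line with timelike direction meets $bd(\mathcal K)$ in exactly one point.*
5. *Nonzero $\mathbf x,\mathbf y\in\mathcal K$ satisfy $\mathbf x^\top\mathbf y=0$ if and only if $\mathbf x\in bd(\mathcal K)$ and $\mathbf y=sJ\mathbf x$ for some $s>0$.*

Let $A:=JM$. An eigenvalue $s\ge0$ of $A$ is called *spacelike* if all its real eigenvectors are spacelike. An eigenvalue $s>0$ is called *timelike* if its eigenspace is a line spanned by a timelike vector.

By Lemma 2.1(5), $M$ is $R_0$ if and only if $\ker M\cap\mathcal K=\{\mathbf 0\}$ and no positive eigenvalue of $A$ has a null eigenvector. A subspace without null vectors is either negative definite for $[\cdot,\cdot]$ or a timelike line. Hence $M$ is $R_0$ exactly when every nonnegative eigenvalue of $A$ is spacelike or timelike.

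For such $M$, a *run* is a maximal nonempty set of timelike eigenvalues with no spacelike eigenvalue between any two of them. A run is *odd* if the sum of its algebraic multiplicities is odd. Let $\nu(M)$ be the number of odd runs, and put
$$\Omega(M):=\mathbb R^n\setminus\bigcup_{s\text{ spacelike}}\mathcal R(M-sJ).$$

**Theorem 2.2.** *Let $M\in\mathbb R^{n\times n}$.*

(i) *$SOL(M,\mathbf q)$ is nonempty and bounded for every $\mathbf q\in\mathbb R^n$ if and only if $M$ is $R_0$ and $\nu(M)\ge1$.*

(ii) *If $M$ is $R_0$, then*
$$\min_{\mathbf q\in\Omega(M)}|SOL(M,\mathbf q)|=\nu(M).$$

The assertion about boundedness is standard [3, 4]. Indeed, $SOL(M,\mathbf 0)$ is a cone, and normalizing an unbounded sequence in $SOL(M,\mathbf q)$ produces a nonzero element of this cone. We therefore assume that $M$ is $R_0$ until the end of Section 5.

It is convenient to make the range of the multiplier $s$ compact. After multiplying $M$ and $\mathbf q$ by a positive number, we may assume that $I+A$ is invertible. Set
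$$B:=(I+A)^{-1}A,\qquad \mathbf p:=(I+A)^{-1}J\mathbf q .$$
The matrices $A$ and $B$ have the same eigenspaces, root spaces and invariant subspaces. The increasing map $s\mapsto\lambda=s/(1+s)$ takes the nonnegative eigenvalues of $A$ onto the eigenvalues of $B$ in $[0,1]$, and $1$ is not an eigenvalue of $B$. We transfer the terms spacelike, timelike and run to $B$. Note that $\mathbf q\in\mathcal R(M-sJ)$ if and only if $\mathbf p\in\mathcal R(\lambda-B)$.

Call $(t,\mathbf u)$ a *solution pair* if $(t-B)\mathbf u=\mathbf p$ and either
$$0<t<1,\ \ \mathbf u\in bd(\mathcal K),\qquad\text{or}\qquad t\in\{0,1\},\ \ \mathbf u\in\mathcal K .$$

**Lemma 2.3.** *The map $(t,\mathbf u)\mapsto(1-t)\mathbf u$ takes the solution pairs onto $SOL(M,\mathbf q)$. It is a bijection if $\mathbf q\ne\mathbf 0$.*

*Proof.* With $\mathbf x=(1-t)\mathbf u$, the equation $(t-B)\mathbf u=\mathbf p$ reads $M\mathbf x+\mathbf q=tJ\mathbf u$. The first claim now follows from Lemma 2.1(5). The solution $\mathbf x$ determines $\mathbf u=\mathbf x+J(M\mathbf x+\mathbf q)$. If $\mathbf q\ne\mathbf 0$, then $\mathbf u\ne\mathbf 0$, and so $t$ is determined as well. □

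We study the rational curve
$$\mathbf x_{\mathbf p}(t):=(t-B)^{-1}\mathbf p,$$
with its removable singularities filled in. It has a pole at a real eigenvalue $\lambda$ exactly when the component $\mathbf p_\lambda$ of $\mathbf p$ in the root space of $\lambda$ is nonzero. If $m$ is then the least integer with $(B-\lambda)^m\mathbf p_\lambda=\mathbf 0$, we have
$$\mathbf x_{\mathbf p}(t)=(t-\lambda)^{-m}\big(\mathbf w+O(t-\lambda)\big),\qquad \mathbf w=(B-\lambda)^{m-1}\mathbf p_\lambda,\tag{2.1}$$
and $\mathbf w$ is an eigenvector. A timelike eigenvalue has a single Jordan block. For such an eigenvalue, $m$ equals the algebraic multiplicity if and only if $\mathbf p\notin\mathcal R(\lambda-B)$.

## 3. A bisection method for an odd run

Let $\tau_1<\dots<\tau_r$ be an odd run of $B$. Let $\tau_0$ be the largest spacelike eigenvalue below it, or $0$ if there is none. Let $\tau_{r+1}$ be the smallest spacelike eigenvalue above it, or $1$ if there is none. The open intervals $(\tau_i,\tau_{i+1})$ contain no eigenvalue.

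Label $t$ *inside* if $\mathbf x_{\mathbf p}(t)\in\mathcal K$, and *outside* otherwise. Each end of $(\tau_i,\tau_{i+1})$ receives the label of the nearby points of that interval.

**Algorithm 1.** Bisection for an $R_0$ matrix with an odd run.

- **Step 1.** If $\mathbf p\in\mathcal R(\tau_i-B)$ for some $1\le i\le r$, intersect the line $\{\mathbf u:(\tau_i-B)\mathbf u=\mathbf p\}$ with $bd(\mathcal K)$ and stop.
- **Step 2.** If $\mathbf x_{\mathbf p}(a)$ is finite and belongs to $\mathcal K$ for some $a\in\{\tau_0,\tau_{r+1}\}$, stop as follows. If $a\in\{0,1\}$, return $(a,\mathbf x_{\mathbf p}(a))$. Otherwise move from $\mathbf x_{\mathbf p}(a)$ along an eigenvector of $a$ until $bd(\mathcal K)$ is reached.
- **Step 3.** Choose an interval $(\tau_i,\tau_{i+1})$, $0\le i\le r$, whose ends have different labels. Bisect it repeatedly, keeping a half whose ends have different labels.

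**Theorem 3.1.** *For every $\mathbf p$, Algorithm 1, in exact arithmetic, returns or converges to a solution pair $(t,\mathbf u)$ with $\tau_0\le t\le\tau_{r+1}$.*

*Proof.* Step 1 produces a solution pair by Lemma 2.1(4). So does Step 2, since $\mathcal K$ contains no line.

Suppose that neither step applies. At $\tau_0$ and at $\tau_{r+1}$, the curve has either a finite value outside $\mathcal K$ or a pole with spacelike leading coefficient. Both extreme ends are therefore outside.

At $\tau_i$, $1\le i\le r$, the curve has a pole with timelike leading coefficient, whose order is the multiplicity of $\tau_i$. By (2.1), the labels on the two sides of $\tau_i$ differ exactly when that multiplicity is odd. So the label changes an odd number of times across $\tau_1,\dots,\tau_r$. Since the extreme labels agree, an interval as in Step 3 exists.

The nested intervals shrink to a point $t^*$. The label is constant near each end of the initial interval, so $t^*$ is interior to it. Thus $\mathbf x_{\mathbf p}$ is continuous at $t^*$, and $\mathbf x_{\mathbf p}(t^*)$ is a limit both of points in $\mathcal K$ and of points outside $\mathcal K$. Hence it lies in $bd(\mathcal K)$. □

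Each bisection step solves one system $(M-sJ)\mathbf y=-\mathbf q$ with $s=t/(1-t)$. The Hessenberg reduction in [12, Section 3.2] does not use the GUS property, so the cost per step after that reduction is again about $2n^2$ flops.

**Corollary 3.2.** *If $\nu(M)\ge1$, then $M$ has the Q-property. Moreover, $|SOL(M,\mathbf q)|\ge\nu(M)$ for every $\mathbf q\in\Omega(M)$.*

*Proof.* The first claim is Theorem 3.1. The intervals $[\tau_0,\tau_{r+1}]$ of different runs can meet only at spacelike eigenvalues, and no solution pair occurs there when $\mathbf q\in\Omega(M)$. Lemma 2.3 gives the second claim for $\mathbf q\ne\mathbf 0$. If $\mathbf 0\in\Omega(M)$, then there is no spacelike eigenvalue and $\nu(M)\le1$. □

## 4. Rational curves that avoid the boundary of the cone

### 4.1. The case without timelike eigenvalues

The chain of cones in the next proof is a device familiar from the controllability theory of convex processes; compare [1].

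**Lemma 4.1.** *Let $H\ne\{\mathbf 0\}$ be an invariant subspace of $B$ containing no eigenvector of a timelike eigenvalue. Then*
$$\Sigma:=\bigcup_{0\le t\le1}(t-B)(\mathcal K\cap H)$$
*is a closed proper subset of $H$.*

*Proof.* No eigenvector in $\mathcal K\cap H$ has its eigenvalue in $[0,1]$. By compactness there is $c>0$ with $\|(t-B)\mathbf u\|\ge c\|\mathbf u\|$ on $[0,1]\times(\mathcal K\cap H)$. Hence $\Sigma$ is closed.

For properness we may assume $\mathcal K\cap H\ne\{\mathbf 0\}$. Consider the decreasing closed convex cones
$$Z_m:=\{\mathbf z\in H:\ \mathbf z,A\mathbf z,\dots,A^m\mathbf z\in\mathcal K\}.$$
If all of them were nonzero, their intersection would be a nonzero pointed cone invariant under $A$. Brouwer's theorem, applied to $I+A$ on a base of this cone, would give an eigenvector $\mathbf z\in\mathcal K\cap H$ of $A$ with $A\mathbf z\in\mathcal K$. Its eigenvalue would be nonnegative, which is excluded. So there are $m$ and $\mathbf z$ with $\mathbf 0\ne\mathbf z\in Z_m$ and $Z_{m+1}=\{\mathbf 0\}$.

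Suppose that $-(I+A)^{-1}\mathbf z\in\Sigma$. Then
$$(1-t)A\mathbf u=t\mathbf u+\mathbf z$$
for some $t\in[0,1]$ and $\mathbf u\in\mathcal K\cap H$. Since $\mathcal K$ is pointed, $t\ne1$. Applying $A^i$ for $i=0,\dots,m$ shows successively that $A^{i+1}\mathbf u\in\mathcal K$. Thus $\mathbf u\in Z_{m+1}$, which forces $\mathbf u=\mathbf 0$ and $\mathbf z=\mathbf 0$, a contradiction. □

### 4.2. Paired timelike poles

In the rest of this section the ambient dimension is arbitrary. Let $\Lambda=\{\lambda_1<\dots<\lambda_k\}\subset(0,1)$. Let $\mathbf w_1,\dots,\mathbf w_k$ be linearly independent vectors, each of which is spacelike or lies in $int(\mathcal K)$. Assume that the indices of the timelike vectors form a *nonempty* union of disjoint pairs $\{j,j+1\}$. Let $\mathcal I$ be the union of the corresponding intervals $(\lambda_j,\lambda_{j+1})$, and put
$$\mathcal O:=[0,1]\setminus(\mathcal I\cup\Lambda).$$
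A timelike pole has $\mathcal I$ on one side and $\mathcal O$ on the other. A spacelike pole has $\mathcal O$ on both sides.

On $W:=\mathrm{span}\{\mathbf w_j\}$ define $D$ by $D\mathbf w_j=\lambda_j\mathbf w_j$. For $\mathbf y=\sum y_j\mathbf w_j$ write
$$\mathbf x_{\mathbf y}(t):=(t-D)^{-1}\mathbf y=\sum_j\frac{y_j\mathbf w_j}{t-\lambda_j},$$
and let $\mathbf x^j_{\mathbf y}$ be this sum without its $j$th term. Call $\mathbf p\in W$ *admissible* if all $p_j\neq 0$ and
$$\mathbf x_{\mathbf p}(t)\in int(\mathcal K)\ \ (t\in\mathcal I),\qquad \mathbf x_{\mathbf p}(t)\notin\mathcal K\ \ (t\in\mathcal O).\tag{4.1}$$

**Theorem 4.2.** *Under these assumptions, an admissible vector exists.*

We will deform the vectors $\mathbf w_j$ to a configuration for which this is evident. To pass to limits, we need a closed version of (4.1). Call a nonzero $\mathbf p\in W$ *weakly admissible* if

- **(W1)** $\mathbf x_{\mathbf p}(t)\in\mathcal K$ on $\mathcal I$, and $\mathbf x_{\mathbf p}(t)\notin int(\mathcal K)$ on $\mathcal O$;
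- **(W2)** whenever $\mathbf w_j$ is spacelike and $p_j=0$, the line $\mathbf x_{\mathbf p}(\lambda_j)+\mathbb R\mathbf w_j$ misses $int(\mathcal K)$.

### 4.3. Independence of the contacts

Fix a weakly admissible $\mathbf p$, and put $\mathbf x:=\mathbf x_{\mathbf p}$ and $g:=[\mathbf x,\mathbf x]$. The rational function $g$ has a double pole at each $\lambda_j$ with $p_j\ne0$, so it has only finitely many zeros. In particular,
$$\mathbf x(t)\text{ is timelike for all but finitely many }t\in\mathcal I.\tag{4.2}$$

We define two kinds of *contacts* $(t_l,\mathbf u_l)$, and attach to each a linear functional $z_l$ on $W$.

**(a)** Here $t_l\in[0,1]\setminus\Lambda$ and $\mathbf u_l=\mathbf x(t_l)\in bd(\mathcal K)$. Put
$$z_l(\mathbf y):=[\mathbf u_l,\mathbf x_{\mathbf y}(t_l)].$$

**(b)** Here $t_l=\lambda_j$, where $\mathbf w_j$ is spacelike and $p_j=0$, and $\mathbf u_l=\mathbf x(\lambda_j)+\gamma\mathbf w_j\in\mathcal K$ for some $\gamma$. By (W2) and Lemma 2.1(3), we have $\mathbf u_l\in bd(\mathcal K)$ and $[\mathbf u_l,\mathbf w_j]=0$. The last equation determines $\gamma$. Put
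$$z_l(\mathbf y):=[\mathbf u_l,\mathbf x^j_{\mathbf y}(\lambda_j)]+\beta y_j,\qquad
\beta:=\begin{cases}[\mathbf u_l,\mathbf x'(\lambda_j)]/\gamma,&\gamma\ne0,\\ [\mathbf w_j,\mathbf x'(\lambda_j)],&\gamma=0.\end{cases}$$

There are finitely many contacts, and their parameters $t_l$ are distinct. Each satisfies $(t_l-D)\mathbf u_l=\mathbf p$, so $\mathbf u_l\ne\mathbf 0$.

If $\mathbf u_l=\mathbf x(t_l)$, then the first component of $\mathbf x$ is positive near $t_l$. Hence (W1) gives
$$g\ge0\text{ near }t_l\text{ if }t_l\in\mathcal I,\qquad g\le0\text{ near }t_l\text{ in }[0,1]\text{ otherwise}.\tag{4.3}$$

**Lemma 4.3.** *The functionals $z_l$ are linearly independent on*
$$W_0:=\{\mathbf y\in W:\ y_j=0\text{ whenever }\mathbf w_j\text{ is timelike and }p_j=0\}.$$

*Proof.* We begin with two properties of $z_l$. The first is
$$z_l\big((t_l-D)\mathbf y\big)=[\mathbf u_l,\mathbf y]\qquad(\mathbf y\in W).\tag{4.4}$$
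This is immediate in case (a). In case (b), the left side equals $[\mathbf u_l,\mathbf y-y_j\mathbf w_j]$, and $[\mathbf u_l,\mathbf w_j]=0$.

The second is
$$z_l(\mathbf u_l)\ \begin{cases}\ge0,&t_l=0,\\=0,&0<t_l<1,\\\le0,&t_l=1.\end{cases}\tag{4.5}$$
In case (a), $\mathbf x_{\mathbf u_l}(t_l)=(t_l-D)^{-2}\mathbf p=-\mathbf x'(t_l)$. Thus $z_l(\mathbf u_l)=-g'(t_l)/2$, and (4.5) follows from (4.3). In case (b), the $j$th coordinate of $\mathbf u_l$ is $\gamma$, and
$$z_l(\mathbf u_l)=-[\mathbf u_l,\mathbf x'(\lambda_j)]+\beta\gamma .$$
For $\gamma\ne0$ this vanishes by the choice of $\beta$. For $\gamma=0$ it equals $-g'(\lambda_j)/2$, which vanishes by (4.3).

Taking $\mathbf y=\mathbf u_l$ in (4.4) gives $z_l(\mathbf p)=0$. Applying $z_l$ to the equation $(t-D)\mathbf y=\mathbf p$ and using (4.4) again, we obtain
$$(t-D)\mathbf y=\mathbf p,\quad t\ne t_l\quad\Longrightarrow\quad z_l(\mathbf y)=\frac{[\mathbf u_l,\mathbf y]}{t_l-t}.\tag{4.6}$$

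Now suppose that $\sum_l a_lz_l$ vanishes on $W_0$, and define
$$\mathbf X(t):=\sum_l\frac{a_l\mathbf u_l}{t-t_l}.$$
All the vectors $\mathbf x(t)$ and $\mathbf u_i$ belong to $W_0$. Evaluating $\sum a_lz_l$ at $\mathbf x(t)$ and using (4.6) gives
$$[\mathbf X(t),\mathbf x(t)]\equiv0.\tag{4.7}$$
Evaluating it at $\mathbf u_i$ gives
$$\sum_{l\ne i}\frac{a_l[\mathbf u_l,\mathbf u_i]}{t_i-t_l}=a_iz_i(\mathbf u_i).\tag{4.8}$$

Since the $\mathbf u_i$ are null, the rational function $[\mathbf X,\mathbf X]$ has at most simple poles. It vanishes at infinity, and its residue at $t_i$ is $2a_i$ times the left side of (4.8). Therefore, by (4.5),
$$[\mathbf X(t),\mathbf X(t)]=2\sum_i\frac{a_i^2\,z_i(\mathbf u_i)}{t-t_i}\ \ge0\qquad(0<t<1).\tag{4.9}$$
By (4.2), (4.7), (4.9) and Lemma 2.1(2), $\mathbf X(t)=\mathbf 0$ for infinitely many $t$. So $\mathbf X\equiv\mathbf 0$, and every $a_l$ is zero. □

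**Lemma 4.4.** *If a weakly admissible vector exists, then an admissible vector exists.*

*Proof.* By Lemma 4.3 we can choose $\mathbf d\in W$ with the following properties:

- if $\mathbf w_j$ is timelike and $p_j=0$, then $d_j/(t-\lambda_j)>0$ on the $\mathcal I$-side of $\lambda_j$;
- $z_l(\mathbf d)>0$ if $t_l\in\mathcal I$, and $z_l(\mathbf d)<0$ for all other contacts.

These conditions are open, so we may also require all $d_j\ne0$. Then all coordinates of $\mathbf p+\varepsilon\mathbf d$ are nonzero for small $\varepsilon>0$. Put $\mathbf x_\varepsilon:=\mathbf x+\varepsilon\mathbf x_{\mathbf d}$, so that
$$[\mathbf x_\varepsilon,\mathbf x_\varepsilon]=g+2\varepsilon[\mathbf x,\mathbf x_{\mathbf d}]+\varepsilon^2[\mathbf x_{\mathbf d},\mathbf x_{\mathbf d}].\tag{4.10}$$

Suppose that, along a sequence $\varepsilon\downarrow0$, the curve $\mathbf x_\varepsilon$ violates (4.1) at a point $t_\varepsilon$. We may assume that $t_\varepsilon\to t_*$. We exclude four cases.

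*Case 1: $t_*\notin\Lambda$.* By (W1) and continuity, $t_*$ is the parameter $t_l$ of a contact of kind (a). Then $[\mathbf x,\mathbf x_{\mathbf d}](t_\varepsilon)\to z_l(\mathbf d)$. By (4.3), for small $\varepsilon$ the value of (4.10) at $t_\varepsilon$ is positive if $t_*\in\mathcal I$ and negative otherwise. The first component of $\mathbf x_\varepsilon(t_\varepsilon)$ is positive, so there is no violation.

*Case 2: $t_*=\lambda_j$ and $p_j\ne0$.* Here $(t_\varepsilon-\lambda_j)\mathbf x_\varepsilon(t_\varepsilon)\to p_j\mathbf w_j$. If $\mathbf w_j$ is spacelike, then so is $\mathbf x_\varepsilon(t_\varepsilon)$ for small $\varepsilon$. If $\mathbf w_j$ is timelike, (W1) forces $p_j/(t-\lambda_j)>0$ on the $\mathcal I$-side. So $\mathbf x_\varepsilon(t_\varepsilon)$ lies in $int(\mathcal K)$ on that side and in $-int(\mathcal K)$ on the other. Again there is no violation.

*Case 3: $t_*=\lambda_j$, $p_j=0$, and $\mathbf w_j$ is timelike.* Near $\lambda_j$, the vector $\mathbf x_{\mathbf d}(t)$ lies in $int(\mathcal K)$ on the $\mathcal I$-side and in $-int(\mathcal K)$ on the $\mathcal O$-side. On the first side, $\mathbf x_\varepsilon\in\mathcal K+int(\mathcal K)=int(\mathcal K)$. On the second, $\mathbf x_\varepsilon\in\mathcal K$ would imply $\mathbf x=\mathbf x_\varepsilon-\varepsilon\mathbf x_{\mathbf d}\in int(\mathcal K)$, contrary to (W1).

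*Case 4: $t_*=\lambda_j$, $p_j=0$, and $\mathbf w_j$ is spacelike.* The violation means that
$$\mathbf x_\varepsilon(t_\varepsilon)=\mathbf x(t_\varepsilon)+\varepsilon\mathbf x^j_{\mathbf d}(t_\varepsilon)+\gamma_\varepsilon\mathbf w_j\in\mathcal K,\qquad \gamma_\varepsilon:=\frac{\varepsilon d_j}{t_\varepsilon-\lambda_j}.$$
Since $\pm\mathbf w_j\notin\mathcal K$, the numbers $\gamma_\varepsilon$ are bounded. So there is a contact $(\lambda_j,\mathbf u_l)$ of kind (b), and $\gamma_\varepsilon\to\gamma$.

If $\gamma\ne0$, then $t_\varepsilon-\lambda_j=\varepsilon d_j/\gamma+o(\varepsilon)$. Using $[\mathbf u_l,\mathbf w_j]=[\mathbf u_l,\mathbf x(\lambda_j)]=0$, we get
$$[\mathbf u_l,\mathbf x_\varepsilon(t_\varepsilon)]=\varepsilon z_l(\mathbf d)+o(\varepsilon)<0 .$$
This contradicts Lemma 2.1(1).

If $\gamma=0$, then $[\mathbf x(\lambda_j),\mathbf w_j]=0$, and hence
$$[\mathbf x(t),\mathbf x_{\mathbf d}(t)]=[\mathbf x(t),\mathbf x^j_{\mathbf d}(t)]+d_j\frac{[\mathbf x(t),\mathbf w_j]}{t-\lambda_j}\ \longrightarrow\ z_l(\mathbf d)<0\qquad(t\to\lambda_j).$$
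Near $\lambda_j$ we also have $g\le0$ by (4.3), and $\mathbf x_{\mathbf d}$ is spacelike because $d_j\ne0$. So (4.10) is negative at $t_\varepsilon$, again a contradiction.

Thus $\mathbf p+\varepsilon\mathbf d$ is admissible for all small $\varepsilon>0$. □

### 4.4. Proof of Theorem 4.2

Append $k$ spacelike coordinates to the ambient space, with coordinate vectors $\mathbf e_1,\dots,\mathbf e_k$, and keep the letter $\mathcal K$ for the larger cone. Let $\mathbf f=(1,0,\dots,0)^\top$ and $0<\eta<1$. For $0\le\theta\le1$ put
$$\mathbf w_j(\theta):=\theta\mathbf w_j+(1-\theta)\begin{cases}\mathbf f+\eta\mathbf e_j,&\mathbf w_j\text{ timelike},\\ \mathbf e_j,&\mathbf w_j\text{ spacelike}.\end{cases}$$
The timelike vectors remain in $int(\mathcal K)$ by convexity. The others remain spacelike because $[\mathbf w_j,\mathbf e_j]=0$. For $\theta<1$, the new coordinates show that the vectors are linearly independent.

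We identify $\mathbf p$ with its coordinates $(p_j)$. Let $\Theta$ be the set of $\theta\in[0,1]$ for which an admissible vector exists.

*If $\eta$ is small, then $0\in\Theta$.* Let $\pi(t)$ be the product of the factors $t-\lambda_j$ over the timelike indices. It is negative on $\mathcal I$ and positive on $\mathcal O$. Take $p_j=-1/\pi'(\lambda_j)$ for the timelike indices and $p_j=\eta$ for the others. The first component of $\mathbf x_{\mathbf p}$ is then $-1/\pi(t)$, so the curve avoids $\mathcal K$ on $\mathcal O$. All the functions $\pi(t)/(t-\lambda_j)$ are bounded on $\mathcal I$. The remaining components are therefore $O(\eta)/|\pi(t)|$ there, and (4.1) holds for small $\eta$. Fix such an $\eta$.

*The set $\Theta$ is open in $[0,1]$.* Let $\mathbf p$ be admissible. On each component of $[0,1]\setminus\Lambda$, the curve
$$\Big|\prod_j(t-\lambda_j)\Big|\,\mathbf x_{\mathbf p}(t)$$
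is a polynomial in $t$ that depends continuously on $\theta$. At an endpoint $\lambda_j$ it is a nonzero multiple of $\mathbf w_j(\theta)$. It therefore misses $bd(\mathcal K)$ on the closure of the component. By compactness, (4.1) persists for nearby $\theta$.

*The set $\Theta$ is closed.* Let $\theta_i\to\theta$, with $\mathbf p^{(i)}$ admissible at $\theta_i$. After positive scaling and passage to a subsequence, $\mathbf p^{(i)}\to\mathbf p\ne\mathbf 0$. Condition (W1) passes to the limit.

For (W2), let $\mathbf w_j$ be spacelike with $p_j=0$, and let $\gamma\ne0$. For large $i$ the point $\lambda_j+p^{(i)}_j/\gamma$ belongs to $\mathcal O$. The value of the $i$th curve at this point tends to $\mathbf x_{\mathbf p}(\lambda_j)+\gamma\mathbf w_j(\theta)$, which is therefore not in $int(\mathcal K)$. The case $\gamma=0$ follows by continuity. So $\mathbf p$ is weakly admissible, and Lemma 4.4 gives $\theta\in\Theta$.

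It follows that $\Theta=[0,1]$. The case $\theta=1$ is the theorem. □

## 5. Problems with the least number of solutions

We return to the matrix $B$. By Corollary 3.2, Theorem 2.2 will follow once we find $\mathbf q\in\Omega(M)$ with exactly $\nu(M)$ solutions.

In each odd run select the largest eigenvalue of odd multiplicity. Let $E$ be the set of these $\nu(M)$ eigenvalues. Each run now has an even number of remaining eigenvalues of odd multiplicity. Pair them consecutively, and let $\mathcal I$ be the union of the open intervals between paired eigenvalues. This set may be empty. Its closure contains no spacelike eigenvalue, no point of $E$, and neither $0$ nor $1$.

Call $\mathbf p\in\mathbb R^n$ *good* if, at every $t\in[0,1]$ where $\mathbf x_{\mathbf p}$ is finite,
$$\mathbf x_{\mathbf p}(t)\in int(\mathcal K)\ \text{ if }t\in\mathcal I,\qquad \mathbf x_{\mathbf p}(t)\notin\mathcal K\ \text{ if }t\notin\mathcal I .$$

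For each eigenvalue $\lambda\in[0,1)$, fix a vector $\mathbf v_\lambda\notin\mathcal R(\lambda-B)$ in its root space. Let $m_\lambda$ and $\mathbf w_\lambda$ be the order and the leading coefficient in (2.1) for $\mathbf v_\lambda$. If $\lambda$ is timelike, then $m_\lambda$ is its algebraic multiplicity, and we choose the sign of $\mathbf v_\lambda$ so that $\mathbf w_\lambda\in int(\mathcal K)$.

The next lemma takes us from simple poles to arbitrary Jordan structure.

**Lemma 5.1.** *Let $\mathbf p$ be good, and let its component in the root space of $\lambda\in[0,1)$ be $c\mathbf w_\lambda$. Assume that either*

(a) *$c\ne0$ and $m_\lambda$ is odd, or*

(b) *$c=0$, and $m_\lambda$ is even or $\lambda=0$.*

*Then, for a suitable $\kappa\in\{-1,1\}$ and all small $\varepsilon>0$, the vector $\mathbf p+\varepsilon\kappa\mathbf v_\lambda$ is good and lies outside $\mathcal R(\lambda-B)$.*

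*Proof.* Write $\sigma=t-\lambda$, $m=m_\lambda$ and $\mathbf w=\mathbf w_\lambda$. We first find a punctured neighborhood of $\lambda$ in $[0,1]$, independent of $\varepsilon$, on which the new curve lies strictly on the same side of $bd(\mathcal K)$ as the old one.

In case (a) take $\kappa=\operatorname{sign}c$. The numbers $c/\sigma$ and $\varepsilon\kappa/\sigma^m$ have the same sign, so the new curve equals
$$\big(c/\sigma+\varepsilon\kappa/\sigma^m\big)\big(\mathbf w+O(\sigma)\big)$$
uniformly in $\varepsilon$. Since $\pm\mathbf w\notin bd(\mathcal K)$, the neighborhood exists.

In case (b) put $\mathbf y=\mathbf x_{\mathbf p}(\lambda)$. We choose $\kappa$ so that the segment from $\mathbf y$ to $\kappa\mathbf w$ misses $bd(\mathcal K)$.

- If $\lambda\in\mathcal I$, then $\lambda$ is timelike and $\mathbf y\in int(\mathcal K)$, so $\kappa=1$ works.
- Otherwise $\mathbf y\notin\mathcal K$. If both segments met $\mathcal K$, a positive combination of the two intersection points would eliminate $\mathbf w$. This would give either $\mathbf y\in\mathcal K$, or both $\mathbf w\in\mathcal K$ and $-\mathbf w\in\mathcal K$. Neither is possible.

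Now $\rho:=\varepsilon/\sigma^m$ is positive on $[0,1]\setminus\{\lambda\}$. The new curve divided by $1+\rho$ lies within $O(\sigma)$ of the chosen segment, uniformly in $\varepsilon$. This gives the neighborhood in case (b).

Outside this neighborhood, $\mathbf x_{\mathbf v_\lambda}$ is bounded and $\|\mathbf x_{\mathbf p}\|$ is bounded away from zero. The directions $\mathbf x_{\mathbf p}/\|\mathbf x_{\mathbf p}\|$ stay at positive distance from $bd(\mathcal K)$, because their one-sided limits at the poles are timelike or spacelike. So the new vector is good for small $\varepsilon$.

Finally, its component in the root space is $c\mathbf w+\varepsilon\kappa\mathbf v_\lambda$. If $m>1$, then $\mathbf w\in\mathcal R(\lambda-B)$. If $m=1$, the component is a nonzero multiple of $\mathbf v_\lambda$. In both cases it lies outside $\mathcal R(\lambda-B)$. □

*Proof of Theorem 2.2.* Suppose first that we have a good vector $\mathbf p$ such that
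$$\mathbf p_\lambda=\mathbf 0\ \ (\lambda\in E),\qquad \mathbf p\notin\mathcal R(\lambda-B)\ \text{ for every other eigenvalue }\lambda\in[0,1).\tag{5.1}$$
Then $\mathbf p\neq\mathbf 0$, and the corresponding $\mathbf q$ lies in $\Omega(M)$. Goodness excludes solution pairs for which $t$ is not an eigenvalue, and (5.1) excludes those at eigenvalues outside $E$. For each $\lambda\in E$, the solutions of $(\lambda-B)\mathbf u=\mathbf p$ form a line with timelike direction. This line gives exactly one solution pair. By Lemma 2.3, $|SOL(M,\mathbf q)|=\nu(M)$.

Let $H$ be the invariant complement of the sum of the root spaces of the timelike eigenvalues. There are three cases.

*Case 1: $\mathcal I\ne\emptyset$.* Apply Theorem 4.2 to the eigenvalues $\lambda\in(0,1)\setminus E$ with $m_\lambda$ odd, and to their eigenvectors $\mathbf w_\lambda$. These vectors are linearly independent, and the paired timelike eigenvalues are consecutive in the list. We obtain a good vector $\sum c_\lambda\mathbf w_\lambda$ with all $c_\lambda\ne0$. Now apply Lemma 5.1 once at each eigenvalue in $[0,1)\setminus E$. Each application changes only one root component, so the result satisfies (5.1).

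*Case 2: $\mathcal I=\emptyset$ and $H\ne\{\mathbf 0\}$.* By Lemma 4.1, $H\setminus\Sigma$ is nonempty and open in $H$. Choose $\mathbf p$ in this set and outside the proper subspaces $(\lambda-B)H$ for all spacelike $\lambda$. This vector is good, and it lies outside $\mathcal R(\lambda-B)$ for those $\lambda$. Every timelike eigenvalue outside $E$ has even multiplicity. Applying Lemma 5.1(b) at each of them gives (5.1).

*Case 3: $\mathcal I=\emptyset$ and $H=\{\mathbf 0\}$.* All eigenvalues are timelike, so there is one run and $\Omega(M)=\mathbb R^n$. If $\nu(M)=1$, take $\mathbf q=\mathbf 0$.

If $\nu(M)=0$, all multiplicities are even, and so $\chi(t):=\det(t-B)\ge0$ on $\mathbb R$. With $\mathbf f=(1,0,\dots,0)^\top$, consider the linear map
$$\mathbf p\mapsto\chi(t)\,\mathbf f^\top\mathbf x_{\mathbf p}(t)$$
from $\mathbb R^n$ to the polynomials of degree less than $n$. Its kernel is the invariant subspace $\{\mathbf p:\mathbf f^\top B^i\mathbf p=0\text{ for all }i\ge0\}$. This subspace is zero, since otherwise it would contain a timelike eigenvector with first component zero.

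Hence some $\mathbf p$ satisfies $\mathbf f^\top\mathbf x_{\mathbf p}(t)=-1/\chi(t)$. Its curve avoids $\mathcal K$ and has a pole of full order at every eigenvalue. So $\mathbf p$ is good and satisfies (5.1). □

## 6. Recognition and an example

### 6.1. A polynomial-time test

**Corollary 6.1.** *For rational $M$, one can decide in polynomial time in the bit model whether $SOL(M,\mathbf q)$ is nonempty and bounded for all $\mathbf q\in\mathbb R^n$. If $M$ is $R_0$, then $\nu(M)$ can also be computed in polynomial time.*

*Proof.* Put $G(s)=(M-sJ)^\top(M-sJ)$, and write $\det(y-G(s))=\sum_i\varphi_i(s)y^i$. For $1\le d\le n$ let
$$\Pi_d(s):=\sum_{i\ge d}\varphi_i(s)G(s)^{i-d}.$$
At a real eigenvalue $s$ of $A$, the dimension $d$ of the eigenspace is the least $i$ with $\varphi_i(s)\ne0$. For this $d$, the matrix $\Pi_d(s)$ is a nonzero multiple of the orthogonal projector onto the eigenspace.

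Thus $s\ge0$ is spacelike exactly when $\Pi_dJ\Pi_d$ has $d$ negative eigenvalues. It is timelike exactly when $s>0$, $d=1$ and $\Pi_1J\Pi_1$ has a positive eigenvalue. By Descartes' rule, the inertia of a real symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. The algebraic multiplicity of $s$ is determined by the derivatives of $\det(M-sJ)$.

We therefore need only the signs of polynomially many univariate rational polynomials at the ordered real roots of $\det(M-sJ)$. These polynomials have polynomial degree and bit size. Both the polynomials and the signs can be computed in polynomial time [2, Chapters 8 and 10]. Theorem 2.2 completes the proof. □

### 6.2. Solvability with degree zero

The topological degree of an $R_0$ problem is constant along paths of $R_0$ matrices, and a nonzero degree implies the Q-property [4, Chapter 2]. The following example shows that Theorem 2.2 detects more than the degree does.

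For $a<4$ let
$$M_a=\begin{bmatrix}3&-4&0&0\\1&-3&0&0\\0&0&-3&-1\\0&0&-a&-3\end{bmatrix}.$$
The matrix $JM_a$ has the timelike eigenvalues $1$ and $5$, with eigenvectors $(2,1,0,0)^\top$ and $(2,-1,0,0)^\top$. Its other eigenvalues are $3\pm\sqrt a$, and they are spacelike when real. Every $M_a$ is therefore $R_0$.

- For $0\le a<4$ the word is TSST. So $\nu(M_a)=2$, and $M_a$ has the Q-property.
- For $a<0$ the word is TT, and the Q-property fails.

All these matrices consequently have degree zero. Yet $M_1$ is an interior point of the set of matrices with the Q-property, because its four simple eigenvalues keep their order and types under small perturbations. The matrix $M_0$ has both the Q- and the $R_0$-property, and is a limit of matrices without the Q-property. This is a second-order cone counterpart of the instability found in [8].

## 7. Conclusions and future work

For an $R_0$ matrix on a single second-order cone, global solvability and the least number of solutions over $\Omega(M)$ are determined by the order, multiplicities and types of the nonnegative eigenvalues of $JM$. The same data supply a bracket for bisection whenever the problem is globally solvable. Unique solvability is not needed for this method.

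The theorem does not decide the Q-property of matrices that are not $R_0$. These form a set of measure zero, since such a matrix is singular or gives $JM$ a null eigenvector. Nor does the theorem cover products of cones, where several multipliers replace the parameter $t$. Finally, the continuation argument proves that an unsolvable right-hand side exists when $\nu(M)=0$, but it gives no bound on the cost of finding one.
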